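# Adversarial Training with a One-Step Adversary: Implicit Bias and Exponential Speed-Up in Separable Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of adversarial training (AT) usually let the adversary best respond at every iteration. We study full-batch dynamics in which the adversary instead stores its perturbations and takes one ascent step per learner step, as in free AT. The setting is binary logistic regression on $N$ examples in the unit ball of $\mathbb R^d$ with robust margin $\gamma>0$. We first show that, without weight decay, the learner converges to the robust max-margin direction for arbitrary constant step sizes of both players. We then show that the weaker adversary can make training exponentially faster in the dimension. With suitable weight decay, a large constant learner step and a small $\ell_2$-normalized attack step, the last iterate reaches worst-case $\ell_\infty$ loss $\varepsilon\le N^{-2}$ in $\tilde{\mathcal O}(\gamma^{-6}\varepsilon^{-1/2})\cdot\ln d$ iterations. With the exact sign attack at a fixed radius, gradient descent from zero needs $\Omega(d)$ iterations on a two-point dataset of constant margin, under every schedule of step sizes and weight decay.

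## 1. Introduction

Adversarial training (AT) is a zero-sum game between a learner, who chooses a model, and an adversary, who perturbs the data. The standard prescription is to solve the adversary's problem as accurately as possible before each update of the model [9]. Free AT [12] saves this cost by moving both players at once, and it is usually regarded as a cheap approximation of the exact method.

Recent work analyzes AT with large step sizes. In [1], adversarial logistic regression is shown to converge to the robust max-margin direction at every constant step size, and Feng and Paudice [6] remove the non-degeneracy assumptions of that result. Both papers use a best-responding adversary, which turns the game into a convex minimization problem. When the adversary is itself learning, this reduction is lost. The payoff is not concave in the perturbation, and simultaneous gradient steps can fail to converge even in bilinear games. This raises our first question:

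*Does the implicit bias survive when both players learn, each with an arbitrary step size?*

Large step sizes also matter for speed. In standard logistic regression they accelerate gradient descent to a $\tilde{\mathcal O}(1/T^2)$ rate that does not depend on the dimension [16]. Feng and Paudice [6] prove that this fails for exact $\ell_\infty$ attacks: for every budget $T$, there is a dataset on which no constant step size brings the loss below a constant. The obstruction could lie in the robust objective or in the way the adversary plays. Our second question is therefore:

*Can a weaker adversary bring the learner to worst-case robustness faster than the worst-case adversary does?*

### 1.1. Contributions

We answer both questions positively for full-batch binary logistic regression on robustly separable data.

**Implicit Bias against a One-Step Adversary.** Without weight decay, gradient descent converges to the robust max-margin direction for *all* constant step sizes of the two players (Theorem 3.2). This covers normalized ascent on any norm ball and the sign ascent of free AT on the $\ell_\infty$ ball.

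**Exponential Speed-Up over Exact Attacks.** Our main result is Theorem 4.1. With small weight decay and step sizes in an explicit range, normalized one-step AT converges linearly to the exact regularized robust minimizer, at a rate independent of the dimension. The worst-case $\ell_\infty$ loss of the last iterate then attains the accelerated rate of standard training, up to a factor $\ln d$ in the iteration count, powers of $1/\gamma$, and other logarithms. In contrast, the exact sign attack can force $\Omega(d)$ iterations from zero initialization under any schedule (Proposition 4.3).

The reason is geometric. A sign attack has Euclidean length of order $c\sqrt d$, where $c$ is the radius. The adversary's *equilibrium* strategy has length at most $1$. We show that a slow adversary finds this equilibrium without ever playing a long perturbation.

## 2. Preliminaries

### 2.1. Adversarial Logistic Regression

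We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{avg}_i=\frac1N\sum_{i=1}^N$, and $\ell(z)=\ln(1+e^{-z})$. Labels are absorbed into the inputs, so $x_i$ stands for $y_ix_i$. Perturbations lie in a compact convex set $K=-K\subset\mathbb R^d$. Let
$$R=\max_{\delta\in K}\|\delta\|,\qquad \sigma_K(w)=\max_{\delta\in K}\langle\delta,w\rangle .$$
For $\ell_\infty$ attacks, $K=[-c,c]^d$, $R=c\sqrt d$ and $\sigma_K(w)=c\|w\|_1$. The robust margin of example $i$ is $\langle x_i,w\rangle-\sigma_K(w)$, and the worst-case loss is
$$\mathcal L_{\rm Adv}(w)=\operatorname{avg}_i\,\ell\big(\langle x_i,w\rangle-\sigma_K(w)\big).\tag{Adversarial Loss}$$

**Definition 2.1** *Let $\gamma=\max_{\|w\|=1}\big(\min_i\langle x_i,w\rangle-\sigma_K(w)\big)$. When $\gamma>0$, the maximizer $u$ is unique and is called the robust max-margin direction.*

### 2.2. One-Step Adversarial Training

Each example stores a perturbation, initially zero. In every iteration, the perturbation moves by $\alpha$ along the normalized input gradient of the loss and is projected onto $K$. The learner updates at the same time, with step size $\eta$ and weight decay $\kappa\ge0$.

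For a linear model, all normalized input gradients agree up to the label. The perturbed examples are therefore $x_i-\delta_t$ for a common $\delta_t\in K$. With $L(w,\delta)=\operatorname{avg}_i\ell(\langle x_i-\delta,w\rangle)$, the dynamics are
$$w_{t+1}=(1-\eta\kappa)w_t-\eta\nabla_wL(w_t,\delta_t),\tag{Learner}$$
$$\delta_{t+1}=\operatorname{Proj}_K\big(\delta_t+\alpha\,w_t/\|w_t\|\big),\tag{Normalized Ascent}$$
where $\delta_0=0$ and $0/0=0$. For $K=[-c,c]^d$, the full-batch form of free AT [12] uses instead
$$\delta_{t+1}=\operatorname{Proj}_K\big(\delta_t+\alpha\operatorname{Sign}(w_t)\big).\tag{Sign Ascent}$$
The learner sees only $L(w_t,\delta_t)$, but our loss guarantees concern $\mathcal L_{\rm Adv}(w_t)$.

## 3. Implicit Bias against a One-Step Adversary

**Assumption 3.1** *We have $\|x_i\|\le1$ for all $i$, and $\gamma>0$.*

Let $\mathrm{gap}_t=\sigma_K(w_t)-\langle\delta_t,w_t\rangle\ge0$ measure how far the adversary is from a best response.

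**Theorem 3.2** *Suppose Assumption 3.1 holds, $\kappa=0$, $w_0=0$, and $\eta>0$ is arbitrary.*

*(1). If the perturbations $\delta_t\in K$ satisfy $\sum_{s<t}\mathrm{gap}_s=o(t)$, then $\|w_t-(\ln t)\,u/\gamma\|=\mathcal O(\sqrt{\ln t})$.*

*(2). For every $\alpha>0$, both (Normalized Ascent) and (Sign Ascent) satisfy this condition.*

*In particular, $w_t/\|w_t\|\to u$ at rate $\mathcal O(1/\sqrt{\ln t})$, and $\mathcal L_{\rm Adv}(w_t)=t^{-1+o(1)}$. The constants may depend on the data, $K$, $\eta$ and the adversary.*

No relation between $\eta$ and $\alpha$ is needed. The learner's path has length $\mathcal O(\ln t)$ against any adversary, so an adversary with a fixed step size eventually keeps up. Part (1) then follows from the comparison-point argument of [6]. For exact $\ell_\infty$ attacks, [6] obtains the faster rate $\ln\ln t/\ln t$, which we do not claim here. The proof is in Appendix B.

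## 4. Exponential Speed-Up over Exact Attacks

### 4.1. Convergence at a Dimension-Free Rate

In this subsection, $\gamma$ may be replaced by any positive lower bound on the robust margin. For $\kappa\in(0,1)$, define
$$G=\ln(1/\kappa),\qquad W=G/\gamma,\qquad w^*=\operatorname*{argmin}_w\ \mathcal L_{\rm Adv}(w)+\tfrac\kappa2\|w\|^2 .$$
Let $w_{\rm std}$ minimize the standard objective $L(w,0)+\frac\kappa2\|w\|^2$.

**Theorem 4.1** *There is a universal constant $C_0$ with the following property. Suppose Assumption 3.1 holds and $\kappa$ is small enough that $\bar\eta:=\gamma/\sqrt{C_0\kappa}\ge\max\{N,G^2\}$. Run (Learner) and (Normalized Ascent) with $0<\alpha\le\eta\kappa/(C_0GW^3)$, in either of two regimes:*

- *(Cold start) $w_0=0$ and $0<\eta\le\bar\eta$.*
- *(Warm start) $\|w_0-w_{\rm std}\|\le1$ and $0<\eta\le1/(C_0\kappa W^2)$.*

*(1). For all $t\ge1/\alpha$,*
$$\|w_t-w^*\|\le C_0W^2\exp\Big(-\frac{\alpha t}{C_0GW}\Big).$$

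*(2). For all $t\ge T_0:=\frac{C_0GW}{\alpha}\ln\big(C_0W^2(1+R)\big)$, every example has positive robust margin, and*
$$\mathcal L_{\rm Adv}(w_t)\le3\kappa W^2,\qquad \frac{\min_i\langle x_i,w_t\rangle-\sigma_K(w_t)}{\|w_t\|}\ge\gamma\,\frac{G-\ln(6NW^2)}{G+2}.$$

**Corollary 4.2** *Suppose Assumption 3.1 holds and $0<\varepsilon\le N^{-2}$. In each regime there are constant $\kappa,\eta,\alpha$, depending only on $\gamma$ and $\varepsilon$, such that $\mathcal L_{\rm Adv}(w_t)\le\varepsilon$ for all $t\ge T_0$, where*
$$T_0=\tilde{\mathcal O}(\gamma^{-6}\varepsilon^{-1/2})\cdot\ln(2+R)\ \ \text{(cold start)},\qquad T_0=\tilde{\mathcal O}(\gamma^{-6})\cdot\ln(2+R)\ \ \text{(warm start)}.$$
*Here $\tilde{\mathcal O}$ hides only universal constants and powers of $\ln\frac2{\gamma\varepsilon}$.*

For $\ell_\infty$ attacks, Assumption 3.1 forces $c<1$, so $\ln(2+R)=\mathcal O(\ln d)$ for $d\ge2$. From a cold start, the learner uses a large step of order $\varepsilon^{-1/2}$, and the adversary uses a small step of order $\gamma^5\varepsilon^{1/2}$, up to logarithms. The dependence of $T_0$ on $\varepsilon$ matches the accelerated rate of [16] for standard training. The power of $1/\gamma$ is larger than theirs, and we have not optimized it.

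The warm-start bound says that making a standard model robust takes a number of iterations that is polylogarithmic in $1/\varepsilon$ and logarithmic in $d$.

### 4.2. A Two-Point Example for Exact Attacks

The lower bound of [6] concerns constant step sizes without weight decay. To attribute the speed-up to the adversary, we need a bound that allows weight decay. Consider
$$w_{t+1}=(1-\eta_t\kappa_t)w_t-\eta_t\nabla_wL(w_t,\delta_t),\qquad \delta_t=c\operatorname{Sign}(w_t),\qquad w_0=0.\tag{Exact AT}$$
Here $\eta_t>0$ and $0\le\kappa_t<1/\eta_t$ are arbitrary and may be chosen with full knowledge of the data. Each occurrence of $\operatorname{Sign}(0)$ may be $-1$, $0$ or $1$.

**Proposition 4.3** *Let $0<c\le1/200$, $d\ge3$, $K=[-c,c]^d$, and*
$$x_1=\big(\tfrac1{100},\tfrac12,\pi^{-3},\dots,\pi^{-d}\big),\qquad x_2=\big(\tfrac1{100},-\tfrac1{100},0,\dots,0\big).$$
*Assumption 3.1 holds with $\gamma\ge1/200$. Every run of (Exact AT) satisfies $\mathcal L_{\rm Adv}(w_T)\ge\frac12\ln2$ for all $T\le c^2d/24$.*

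Take $c=1/200$ and $\varepsilon=1/4<\frac12\ln2$. On this dataset, the same learner reaches worst-case loss $\varepsilon$ in $\mathcal O(\ln d)$ iterations against the one-step adversary, and needs $\Omega(d)$ iterations against the exact one. The proofs for this section are in Appendix C.

## 5. Conclusion

In separable logistic regression, a one-step adversary preserves the implicit bias of AT at all constant step sizes. With weight decay and a slow normalized attack, it also restores the large-step acceleration that exact attacks destroy. Our results cover binary linear models with full-batch updates, and the speed-up is not claimed for (Sign Ascent). The speed-up relies on a pure equilibrium of the game. Extending it to neural networks, where such an equilibrium need not exist, is open.

## Appendix A. Related Works

**Implicit Bias and Large Step Sizes.** The max-margin bias of gradient descent is due to Soudry et al. [13], and Wu et al. [15] extended it to all constant step sizes. Acceleration by large steps was proved in [16] and, with weight decay, in [17]. Our Lemma C.4 adapts their analysis of the initial phase, which builds on the perceptron argument [10].

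AT with exact attacks is studied in [1, 3, 6, 7, 14]. The fast margin rates of [14] do not cover $\ell_\infty$ attacks. Proposition 4.3 builds on the observation of [6] that many small coordinates can oscillate and inflate $\|w\|_1$.

**Learning Adversaries.** Reusing perturbations across iterations was proposed in [12, 18], and the generalization of free AT is studied in [4]. Balcan et al. [2] show, in a linear robustness game, that alternating best responses can fail to converge although a robust pure equilibrium exists.

Two-time-scale analyses of gradient descent ascent typically make the inner maximizer the fast player [8]. We make it the slow player. Tracking the fast player's best response with a potential function is a standard device, used by Du and Hu [5] for convex-concave games with bilinear coupling. Our game is not concave in $\delta$, and Lemma C.2 supplies the replacement for concavity.

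Linear AT also admits specialized solvers that use the closed form of the robust loss [11]. Our separation is between two training dynamics. It is not a lower bound for the underlying convex program.

## Appendix B. Proof of Theorem 3.2

### B.1. Some Useful Lemmas

Let $\lambda(z)=-\ell'(z)=1/(1+e^z)$.

**Lemma B.1** *(a) $0<\ell''\le\lambda\le\ell\le e^{-z}$, so $\ln\ell$ and $\ln\lambda$ are $1$-Lipschitz. (b) If $z\ge0$, then $e^{-z}\le2\lambda(z)$. (c) For all $z$ and $b$, $z\lambda(z)\le b\lambda(z)+e^{-b}$.*

**Proof** Part (a) follows from $\ell''=\lambda(1-\lambda)$, $\ell=-\ln(1-\lambda)$ and $\ln(1+y)\le y$. Part (b) is immediate. Part (c) is trivial for $z\le b$, and otherwise $(z-b)\lambda(z)\le(z-b)e^{-z}\le e^{-b}$. ■

The smallest robust margin of $w$ is $\min_{z\in Z}\langle z,w\rangle$, where $Z=\operatorname{conv}\{x_i\}-K$. The point of $Z$ nearest to the origin is $\gamma u$. Hence
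$$\langle x_i-\delta,u\rangle\ge\gamma\ \ \text{for all }\delta\in K,\qquad \min_i\langle x_i,w\rangle-\sigma_K(w)\le\gamma\langle u,w\rangle.\tag{1}$$
Along a trajectory, write
$$\lambda_{i,t}=\lambda(\langle x_i-\delta_t,w_t\rangle),\quad \Lambda_t=\operatorname{avg}_i\lambda_{i,t},\quad g_t=\operatorname{avg}_i\lambda_{i,t}(x_i-\delta_t),\quad v_t=\langle w_t,u\rangle .$$
Then $w_{t+1}=(1-\eta\kappa)w_t+\eta g_t$. By (1) and Lemma B.1(c), for every $b$,
$$\langle g_t,u\rangle\ge\gamma\Lambda_t,\qquad\|g_t\|\le(1+\|\delta_t\|)\Lambda_t,\qquad\langle g_t,w_t\rangle\le b\Lambda_t+e^{-b}.\tag{2}$$

**Lemma B.2** *Under (Normalized Ascent) with $w_t\ne0$, let $s_t=\alpha/\|w_t\|$, $\Delta_t=\delta_{t+1}-\delta_t$ and $p_t=\langle w_t,\Delta_t\rangle$. Then $\|\Delta_t\|\le\alpha$, $\|\Delta_t\|^2\le s_tp_t$, and*
$$s_t\langle w_t,\delta-\delta_{t+1}\rangle\le\langle\Delta_t,\delta-\delta_{t+1}\rangle\quad\text{for all }\delta\in K.\tag{3}$$

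**Proof** Inequality (3) is the optimality condition of the projection. Taking $\delta=\delta_t$ gives $\|\Delta_t\|^2\le s_tp_t\le\alpha\|\Delta_t\|$. ■

**Lemma B.3** *Let $\kappa=0$ and $w_0=0$. For any sequence $\delta_t\in K$, both $S_t:=\eta\sum_{s<t}\Lambda_s$ and $\sum_{s<t}\|w_{s+1}-w_s\|$ are $\mathcal O(\ln t)$.*

**Proof** Let $B=1+R$. Sum the increments of $v_s$ and of $\|w_s\|^2$, using (2) with $b=\ln t$ and $\Lambda_s\le1$. This gives
$$\gamma^2S_t^2\le v_t^2\le\|w_t\|^2\le(2\ln t+\eta B^2)S_t+2\eta .$$
Thus $S_t=\mathcal O(\ln t)$. The path length is at most $BS_t$. ■

### B.2. Proof of (1) in Theorem 3.2

By (2), $v_t$ is nonnegative and increasing. For large $t$, at least half of the times $s<t$ have $\mathrm{gap}_s\le1$. At such a time, (1) gives $\min_i\langle x_i-\delta_s,w_s\rangle\le\gamma v_s+1$. Hence $\Lambda_s\ge e^{-\gamma v_s}/(2eN)$, and
$$e^{\gamma v_{s+1}}\ge e^{\gamma v_s}(1+\eta\gamma^2\Lambda_s)\ge e^{\gamma v_s}+\frac{\eta\gamma^2}{2eN}.$$
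It follows that
$$\gamma v_t\ge\ln(t+1)-\mathcal O(1).\tag{4}$$
Set $u_t=\ln(t+1)\,u/\gamma$. By (1), $L(u_t,\delta_t)\le1/(t+1)$. Convexity of $L(\cdot,\delta_t)$ then yields
$$\|w_{t+1}-u_t\|^2\le\|w_t-u_t\|^2+\frac{2\eta}{t+1}+\eta^2(1+R)^2\Lambda_t .$$
By (4), moving the comparison point costs
$$\|w_{t+1}-u_{t+1}\|^2-\|w_{t+1}-u_t\|^2\le2\langle u_{t+1}-u_t,\,u_{t+1}-w_{t+1}\rangle\le\frac{\mathcal O(1)}{t+1}.$$
Summing and applying Lemma B.3 gives $\|w_t-u_t\|^2=\mathcal O(\ln t)$.

The rate for the direction follows at once. Robust margins are $(1+R)$-Lipschitz in $w$, so the smallest one equals $\ln t+\mathcal O(\sqrt{\ln t})$. This gives the claim on the loss. ■

### B.3. Proof of (2) in Theorem 3.2

For (Normalized Ascent), apply (3) to a maximizer $\delta$ of $\langle\cdot,w_t\rangle$ on $K$:
$$\mathrm{gap}_t\le p_t+2R\|\Delta_t\|/s_t\le p_t+2R\sqrt{p_t\|w_t\|/\alpha}.$$
If $w_t=0$, then $\mathrm{gap}_t=p_t=0$. Summation by parts and Lemma B.3 give
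$$\sum_{s<t}p_s=\langle w_t,\delta_t\rangle-\sum_{s<t}\langle w_{s+1}-w_s,\delta_{s+1}\rangle=\mathcal O(\ln t).$$
Since $p_s\ge0$ and $\|w_s\|=\mathcal O(\ln t)$ for $s<t$, Cauchy–Schwarz gives $\sum_{s<t}\mathrm{gap}_s=\mathcal O(\sqrt t\ln t)$.

For (Sign Ascent), let $k=\lceil2c/\alpha\rceil$ and $t\ge k$. If coordinate $j$ of $w_s$ keeps one strict sign for $t-k\le s\le t$, then $\delta_{t,j}=c\operatorname{Sign}(w_{t,j})$, and this coordinate contributes nothing to the gap. Otherwise $|w_{t,j}|\le\sum_{s=t-k}^{t-1}|w_{s+1,j}-w_{s,j}|$. Hence
$$\mathrm{gap}_t\le2c\sum_{s=t-k}^{t-1}\|w_{s+1}-w_s\|_1,$$
and Lemma B.3 gives $\sum_{s<t}\mathrm{gap}_s=\mathcal O(\ln t)$. ■

## Appendix C. Proofs for Section 4

### C.1. Proof of Theorem 4.1

**High-Level Overview of the Proof.** Let $F(w,\delta)=L(w,\delta)+\frac\kappa2\|w\|^2$, and let $w(\delta)=\operatorname{argmin}_wF(w,\delta)$ be the learner's best response. Lemma C.1 finds an equilibrium perturbation $\delta^*$ of length at most $1$. Lemma C.2 shows that the ascent direction $w(\delta)$ moves the adversary toward $\delta^*$. Lemmas C.3 and C.4 show that the learner leaves its unstable initial phase and starts tracking $w(\delta_t)$ before the adversary has moved far. Lemma C.5 combines these facts in a contracting potential.

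Throughout, $C_0$ is a sufficiently large universal constant, $h=\eta\kappa$, and $K_0=\{\delta\in K:\|\delta\|\le4\}$. Since $\gamma\le1\le\bar\eta$, we have $W\ge G\ge\ln C_0$. Also $\kappa W^2=G^2/(C_0\bar\eta^2)\le1/(C_0\bar\eta)$. Thus, in both regimes,
$$hW^2\le\frac1{C_0},\qquad N\kappa W^2\le\frac1{C_0},\qquad\alpha\le\frac h{C_0GW^3}.\tag{5}$$
Only the first half of (1) is used below, so $\gamma$ may be a lower bound on the margin.

For $\delta\in K$, write $M_i=\langle x_i-\delta,w(\delta)\rangle$, $\lambda_i=\lambda(M_i)$ and $\Lambda=\operatorname{avg}_i\lambda_i$. Stationarity of $w(\delta)$ reads
$$\kappa w(\delta)=\operatorname{avg}_i\lambda_i(x_i-\delta).\tag{6}$$
Starred symbols denote these quantities at $\delta^*$, and $F^*=\mathcal L_{\rm Adv}(w^*)+\frac\kappa2\|w^*\|^2$.

**Lemma C.1 (Short equilibrium)** *There is $\delta^*\in K$ with $w(\delta^*)=w^*$, $\langle\delta^*,w^*\rangle=\sigma_K(w^*)$ and $\|\delta^*\|\le1$. Moreover:*

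*(a) For $\delta\in K$, we have $\Lambda\le L(w(\delta),\delta)\le F^*\le\kappa W^2$ and $\|w(\delta)\|\le W+1$.*

*(b) For $\delta\in K_0$, we have $\|w(\delta)\|\ge2$ and $\Lambda\ge2\kappa/5$. Also $\Lambda^*\ge\kappa$ and $F^*\le G\Lambda^*$.*

*(c) The map $w(\cdot)$ is $3W^2$-Lipschitz on $K$.*

**Proof** The optimality condition for $w^*$ is $\kappa w^*=\operatorname{avg}_i\lambda_i^*(x_i-\delta^*)$ for some $\delta^*\in\partial\sigma_K(w^*)$. This gives the first two claims. It also gives $\delta^*=\bar x-\kappa w^*/\Lambda^*$ for some $\bar x\in\operatorname{conv}\{x_i\}$. Since $\langle\delta^*,w^*\rangle\ge0$, we get $\|\delta^*\|^2\le\langle\bar x,\delta^*\rangle\le\|\delta^*\|$.

(a) Comparison with the point $Wu$, whose robust margins are at least $G$, gives
$$F(w(\delta),\delta)\le F(w^*,\delta)\le F^*\le\kappa+\kappa W^2/2\le\kappa W^2 .$$
In particular, $\|w(\delta)\|^2\le W^2+2$.

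(b) On $K_0$ we have $\ell(5\|w(\delta)\|)\le L(w(\delta),\delta)\le1/C_0$, so $\|w(\delta)\|\ge2$. By (6), $2\kappa\le(1+\|\delta\|)\Lambda$, which gives both lower bounds.

By (5), all $M_i^*$ are positive, so $\mathcal L_{\rm Adv}(w^*)\le2\Lambda^*$. Equation (6) and Lemma B.1(c) give $\kappa\|w^*\|^2=\operatorname{avg}_i\lambda_i^*M_i^*\le G\Lambda^*+\kappa$. Hence $F^*\le(2+\frac{G+1}2)\Lambda^*\le G\Lambda^*$.

(c) Let $z_i=x_i-\delta$, $H=\kappa I+\operatorname{avg}_i\ell''(M_i)z_iz_i^\top$ and $m=\operatorname{avg}_i\ell''(M_i)z_i$. Implicit differentiation of (6) shows that the Jacobian of $w(\cdot)$ is $H^{-1}\big(m\,w(\delta)^\top-\Lambda I\big)$. By Cauchy–Schwarz, $\langle m,y\rangle^2\le\Lambda\,y^\top Hy$ for all $y$. Hence $m^\top H^{-1}m\le\Lambda$ and $\|H^{-1}m\|\le\sqrt{\Lambda/\kappa}\le W$. The Jacobian therefore has norm at most $W(W+1)+W^2\le3W^2$. ■

**Lemma C.2 (Ascent points toward equilibrium)** *For $\delta\in K_0$, let $\Gamma=\langle w(\delta),\delta^*-\delta\rangle$ and $q=\langle w^*,\delta^*-\delta\rangle\ge0$. Then*
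$$\|w(\delta)-w^*\|^2\le W^2\Gamma,\qquad q\le3W^2\Gamma,\qquad\|\delta-\delta^*\|^2\le51\,G\,\Gamma .$$

**Proof** Write $w=w(\delta)$. We have $\langle x_i-\delta,w^*\rangle=M_i^*+q$ and $\langle x_i-\delta^*,w\rangle=M_i-\Gamma$. Applying (6) at $\delta$ and at $\delta^*$ gives
$$\kappa\langle w,w-w^*\rangle=\operatorname{avg}_i\lambda_i(M_i-M_i^*)-\Lambda q,$$
$$\kappa\langle w^*,w-w^*\rangle=\operatorname{avg}_i\lambda_i^*(M_i-M_i^*)-\Lambda^*\Gamma .$$
Subtracting, we obtain the identity
$$\Lambda^*\Gamma=\kappa\|w-w^*\|^2+\Lambda q+D,\qquad D:=\operatorname{avg}_i(\lambda_i-\lambda_i^*)(M_i^*-M_i).\tag{7}$$
Here $D\ge0$ because $\lambda$ is decreasing. The first two claims follow from $\Lambda^*\le\kappa W^2$ and $\Lambda\ge2\kappa/5$.

For the third claim, (6) also gives
$$\Lambda^*(\delta-\delta^*)=\operatorname{avg}_i(\lambda_i-\lambda_i^*)(x_i-\delta)-\kappa(w-w^*).$$
Lemma B.1(a) implies $|\lambda_i-\lambda_i^*|\le(\lambda_i+\lambda_i^*)|M_i-M_i^*|$. By Cauchy–Schwarz, $\operatorname{avg}_i|\lambda_i-\lambda_i^*|\le\sqrt{(\Lambda+\Lambda^*)D}$. Since $\|x_i-\delta\|\le5$, a second application of Cauchy–Schwarz yields
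$$(\Lambda^*)^2\|\delta-\delta^*\|^2\le\big(25(\Lambda+\Lambda^*)+\kappa\big)\big(D+\kappa\|w-w^*\|^2\big)\le51G\Lambda^*\cdot\Lambda^*\Gamma .$$
The last step uses (7), $\Lambda\le F^*\le G\Lambda^*$ and $\kappa\le\Lambda^*$. ■

Let $r_t=\|w_t-w(\delta_t)\|$ be the tracking error, and let $L_t=L(w_t,\delta_t)$.

**Lemma C.3 (Tracking)** *If $\delta_t\in K_0$ and $\eta L_t\le1/50$, then $r_{t+1}\le(1-h)r_t+3W^2\|\Delta_t\|$.*

**Proof** By convexity, Lemma C.1(a) and (5), we have $\eta L(\cdot,\delta_t)\le1/50$ on the segment from $w_t$ to $w(\delta_t)$. On this segment, $0\preceq\eta\nabla_w^2L\preceq25\eta L\cdot I\preceq\frac12I$. The Jacobian $I-\eta\nabla_w^2F$ of the learner's update therefore has norm at most $1-h$ there. Since $w(\delta_t)$ is a fixed point of that update, $\|w_{t+1}-w(\delta_t)\|\le(1-h)r_t$. Now apply Lemma C.1(c). ■

**Lemma C.4 (Entrance time)** *There is $\tau\le1/\alpha$ with $\|\delta_\tau\|\le1$ and $r_\tau\le1$.*

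**Proof** For a warm start, take $\tau=0$. For a cold start, we work at times $t\le1/\alpha$. At these times $\|\delta_t\|\le1$, so $\|x_i-\delta_t\|\le2$.

*Step 1: a norm bound.* By (2) with $b=G\le\bar\eta$,
$$\|w_{t+1}\|^2\le(1-h)\|w_t\|^2+6\bar\eta\,\eta\Lambda_t+2h,\qquad v_{t+1}\ge(1-h)v_t+\gamma\eta\Lambda_t.\tag{8}$$
By induction, $\|w_t\|^2\le(6\bar\eta/\gamma)v_t+2$. Hence $\|w_t\|\le W_1:=7\bar\eta/\gamma$ for all $t\le1/\alpha+1$.

*Step 2: a time of small loss.* Let $t_0=\lceil1/h\rceil$, which is at most $1/\alpha$. Summing the second inequality of (8) gives
$$\gamma\eta\sum_{t<t_0}\Lambda_t\le(1+ht_0)W_1\le2ht_0W_1 .$$
So some $t_1<t_0$ has $\Lambda_{t_1}\le\bar L/4$, where
$$\bar L:=8\kappa W_1/\gamma=56/(C_0\bar\eta).$$
Since $\bar\eta\ge N$, every $\lambda_{i,t_1}$ is below $1/2$. All perturbed margins are then positive, and $L_{t_1}\le2\Lambda_{t_1}\le\bar L$.

*Step 3: the loss stays small.* We show that $L_t\le2\bar L$ implies $L_{t+1}\le2\bar L$. Under this hypothesis all perturbed margins are positive, so $\Lambda_t\le L_t\le2\Lambda_t$. Also $\eta\Lambda_t\le112/C_0$ and $hW_1\le7/C_0$. Margin $i$ changes by
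$$\xi_i=\langle x_i-\delta_t,\ \eta g_t-hw_t\rangle-\langle\Delta_t,w_{t+1}\rangle,\qquad|\xi_i|\le2\eta\|g_t\|+3hW_1\le\ln2 .$$
If $L_t\le\bar L$, then $L_{t+1}\le2\bar L$ by Lemma B.1(a).

Otherwise $\|g_t\|\ge\gamma\Lambda_t\ge\gamma\bar L/2=4\kappa W_1$. Then $hW_1\le\eta\|g_t\|/4$ and $|\xi_i|\le3\eta\|g_t\|$. Moreover, $\alpha\Lambda_t\le h\gamma\Lambda_t\le h\|g_t\|$ by (5). Between the old and new margin we have $\ell''\le2\lambda_{i,t}$, so Taylor's theorem gives
$$L_{t+1}-L_t\le\operatorname{avg}_i\lambda_{i,t}(-\xi_i+\xi_i^2)\le-\eta\|g_t\|^2+2hW_1\|g_t\|+9\eta^2\Lambda_t\|g_t\|^2\le0 .$$

*Step 4: contraction.* By Steps 2 and 3, Lemma C.3 applies from time $t_1$ on. Since $3W^2\alpha\le h/2$, it gives $r_t\le(1-h)^{t-t_1}r_{t_1}+1/2$. Also
$$r_{t_1}\le W_1+W+1\le9/\sqrt{C_0\kappa}\le e^G/2 .$$
Thus $\tau=t_1+\lceil G/h\rceil$ satisfies $r_\tau\le1$, and $\tau\le3G/h\le1/\alpha$. ■

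**Lemma C.5 (Contracting potential)** *Let $a_t=\|\delta_t-\delta^*\|^2$, $q_t=\langle w^*,\delta^*-\delta_t\rangle$, $\omega=206/(C_0W^3)$, and*
$$P_t=a_t+q_t/W^2+\omega r_t^2 .$$
*Then $P_t\le9\big(1-\frac\alpha{216\,GW}\big)^{t-\tau}$ and $r_t\le1$ for all $t\ge\tau$.*

**Proof** We use induction. At time $\tau$, we have $P_\tau\le4+2(W+1)/W^2+\omega\le9$.

Suppose both claims hold at time $t$. Then $\|\delta_t\|\le\sqrt{a_t}+1\le4$. Lemmas B.1(a) and C.1(a) give $\eta L_t\le e^5hW^2\le1/50$, so Lemma C.3 applies. In particular, $r_{t+1}\le1-h+3W^2\alpha\le1$. Lemma C.1 also gives $1\le\|w_t\|\le2W$, and hence $\alpha/(2W)\le s_t\le\alpha$.

Write $s=s_t$, $p=p_t\ge0$ and $r=r_t$, and let $\Gamma$ be as in Lemma C.2 at $\delta_t$. We bound the increments of the three terms of $P_t$.

First, (3) with $\delta=\delta^*$ and Lemma C.2 give
$$a_{t+1}-a_t\le2s\langle w_t,\delta_{t+1}-\delta^*\rangle\le2sp-2s\Gamma+2sr\sqrt{51G\Gamma}\le2sp-\tfrac32s\Gamma+102\,Gsr^2.\tag{9}$$
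Second, $\|\Delta_t\|^2\le sp$ and $\|w_t-w^*\|^2\le2r^2+2W^2\Gamma$ give
$$q_{t+1}-q_t=-p+\langle w_t-w^*,\Delta_t\rangle\le-\tfrac p2+\tfrac s2\|w_t-w^*\|^2\le-\tfrac p2+sr^2+sW^2\Gamma.\tag{10}$$
Third, Lemma C.3 and convexity of the square give
$$r_{t+1}^2\le(1-h)r^2+9W^4\|\Delta_t\|^2/h\le(1-h)r^2+9W^4\alpha p/h.\tag{11}$$
Adding (9), (10) and (11) with weights $1$, $W^{-2}$ and $\omega$, we get
$$P_{t+1}-P_t\le-\frac s2\Gamma+\Big(2\alpha+\frac{9\omega W^4\alpha}h-\frac1{2W^2}\Big)p+(103\,G\alpha-\omega h)\,r^2 .$$
By (5), both $2\alpha$ and $9\omega W^4\alpha/h$ are at most $1/(4W^2)$, and $103\,G\alpha\le\omega h/2$. Lemma C.2 gives $a_t+q_t/W^2\le54\,G\Gamma$. Therefore
$$P_{t+1}-P_t\le-\frac\alpha{216\,GW}\Big(a_t+\frac{q_t}{W^2}\Big)-\frac h2\,\omega r^2\le-\frac\alpha{216\,GW}P_t .\qquad■$$

**Proof of Theorem 4.1** For $t\ge1/\alpha\ge\tau$, Lemmas C.1(c) and C.5 give
$$\|w_t-w^*\|\le r_t+3W^2\sqrt{a_t}\le3\big(\omega^{-1/2}+3W^2\big)\exp\Big(-\frac{\alpha t-1}{432\,GW}\Big).$$
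This implies part (1) for large $C_0$.

For $t\ge T_0$, part (1) gives $\|w_t-w^*\|\le1/(1+R)$. Each robust margin of $w_t$ is then within $1$ of the corresponding margin of $w^*$. Hence $\mathcal L_{\rm Adv}(w_t)\le eF^*\le3\kappa W^2$. Each example has worst-case loss at most $3N\kappa W^2<\ln2$, so its robust margin $M$ is positive. By Lemma B.1, $e^{-M}\le2\ell(M)\le6N\kappa W^2$, that is, $M\ge G-\ln(6NW^2)$. Finally, $\|w_t\|\le W+2\le(G+2)/\gamma$. This proves part (2). ■

### C.2. Proof of Corollary 4.2

Let $\kappa\in(0,e^{-4})$ be the unique solution of $\kappa\ln^4(1/\kappa)=\gamma^2\varepsilon/C_0$. Then $G=\mathcal O(\ln\frac2{\gamma\varepsilon})$, $\bar\eta=G^2/\sqrt\varepsilon\ge\max\{N,G^2\}$, and $3\kappa W^2\le\varepsilon$. With the largest admissible $\alpha$,
$$T_0=\frac{C_0^2G^2W^4}{\eta\kappa}\ln\big(C_0W^2(1+R)\big).$$
The largest admissible $\eta$ gives $\eta\kappa=\gamma^2\sqrt\varepsilon/(C_0G^2)$ for a cold start, and $\eta\kappa=\gamma^2/(C_0G^2)$ for a warm start. Substituting gives the two bounds. ■

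### C.3. Proof of Proposition 4.3

Both points have $\ell_1$ norm at most $1$, and the first basis vector has robust margin $1/100-c\ge1/200$. The case $T=0$ is trivial. Fix $1\le T\le c^2d/24$, and suppose that both robust margins of $w_T$ are positive. We derive a contradiction, which shows that some example has loss at least $\ln2$.

*Removing the weight decay.* Let $\tilde w_t=w_t/\prod_{s<t}(1-\eta_s\kappa_s)$. This rescaling preserves the signs of coordinates and of margins. It gives
$$\tilde w_{t+1}-\tilde w_t=m_t\big(\theta_tx_1+(1-\theta_t)x_2-c\operatorname{Sign}(w_t)\big),\qquad m_t>0,\quad\theta_t=\frac{\lambda_{1,t}}{\lambda_{1,t}+\lambda_{2,t}}.$$
Let $S=\sum_{t<T}m_t$. Call a time $t\le T$ *active* if some robust margin of $w_t$ is positive. Time $0$ is inactive, and time $T$ is active.

At an inactive time, both $\lambda_{i,t}$ lie in $[\frac12,1]$, so $\theta_t\ge1/3$. At an active time,
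$$c\|\tilde w_t\|_1\le\max_i\langle x_i,\tilde w_t\rangle\le2S.\tag{12}$$

*Steps are long in $\ell_1$.* Suppose $\tilde w_{t,j}=0$ with $t\ge1$ and $j\ge3$. Then $\pi^{-j}$ is an integer combination of the $t$ numbers $cm_s/\sum_{k<t}m_k\theta_k$, $s<t$. The powers of $\pi$ are linearly independent over $\mathbb Q$, so this holds for at most $t$ indices $j$. Hence $w_t$ has at least $d-2-T$ nonzero coordinates for $1\le t\le T$. Since $c^2d\ge24T$ and $c\le1/200$, we obtain
$$\tfrac23\,cd\,m_t\le\|\tilde w_{t+1}-\tilde w_t\|_1\le\tfrac43\,cd\,m_t\qquad(1\le t<T).\tag{13}$$

*Inactive steps carry a constant share of the mass.* Let $t<t'$ be consecutive active times. The triangle inequality, together with (12) and (13), gives
$$\tfrac23\,c^2d\,m_t\le4S+\tfrac43\,c^2d\sum_{t<s<t'}m_s .$$
Let $U$ be the sum of $m_s$ over the inactive times $s<T$. Summing over the active times $t<T$ gives
$$S-U\le\frac{6TS}{c^2d}+2U\le\frac S4+2U .$$
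Thus $U\ge S/4$, and $\sum_{t<T}m_t\theta_t\ge S/12$.

*Conclusion.* The first two coordinates satisfy $\tilde w_{T,1}\le\frac3{200}S$ and $\tilde w_{T,2}\ge\frac1{24}S-\frac3{200}S$. Therefore
$$100\,\langle x_2,\tilde w_T\rangle=\tilde w_{T,1}-\tilde w_{T,2}\le\Big(\frac3{100}-\frac1{24}\Big)S<0 .$$
This contradicts the positivity of the robust margin of $x_2$. ■
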